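# A SHORT PROOF OF THE MULTIPLIER RULE FOR THE SEMIVECTORIAL BILEVEL OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper gives a short proof of Bonnel's multiplier rule for optimistic bilevel problems with $C^1$ data and a linear multiobjective lower level. As in the original rule, the follower's reaction must be relatively interior to the solution set of a scalarized problem with positive weights, and some nondegenerate optimal basis must satisfy a rank condition. The proof uses only the optimality test of the simplex method and the classical Lagrange rule. It applies to local minimizers, and only one basis has to be nondegenerate. Bonnel's abstract condition for a convex lower level is also proved directly, and some of his auxiliary statements are corrected.

**Key words:** *bilevel optimization, multiobjective optimization, parameterized linear programming, Lagrange multipliers*

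**Mathematics Subject Classification:** *90C29, 90C30, 90C31, 90C46, 90C05*

## 1 Introduction

In a semivectorial bilevel problem the leader has one objective, while the follower has several and answers with an efficient point. If the follower's choice favors the leader, the problem reads

$$(\mathrm{BL}_\sigma)\qquad \min_{x,y} f(x,y)\quad\text{subject to}\quad (x,y)\in U,\quad y\in\Psi_\sigma(x).$$

Here $\Psi_\sigma(x)$ is the set of weakly ($\sigma=\mathrm w$) or properly ($\sigma=\mathrm p$) efficient points of a convex vector function $F(x,\cdot)$ on a convex set $S(x)$. An important particular case is

$$(\mathrm{BLL})\qquad \min_{x,y} f(x,y)\quad\text{subject to}\quad x\in\Omega,\quad y\text{ is efficient for }\ \min_{y'}\{C(x)y'\mid A(x)y'=b(x),\ y'\geqslant0\}.$$

Bonnel [2] obtained an abstract necessary condition for $(\mathrm{BL}_\sigma)$ and developed it into his final result, a multiplier rule for (BLL) expressed through the simplex tableau [2, Theorem 7]. His proof passes through:

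- a set-valued reformulation, Corley's optimality condition and a chain rule for contingent derivatives;
- a stability lemma for optimal bases and a computation of the contingent derivative of the scalarized solution map;
- Lyusternik's theorem and a polar cone argument.

The purpose of this paper is to prove that rule directly (Theorem 2). Under its hypotheses, the follower's reaction stays efficient as long as the reduced costs that vanish at the solution are kept at zero. The leader's solution therefore solves a smooth problem with equality constraints only. Bonnel's rank condition says that these constraints have independent gradients, and his multiplier equations come from the Lagrange equations of that problem. The proof needs no tangent cones, no changes of basis and no separation theorem.

For completeness, the other optimality conditions of [2] are treated too, although Theorem 2 does not depend on them. Theorem 1 and Corollary 1 give Theorems 3 and 6 of [2]. Theorems 4 and 5 of [2] do not hold exactly as printed, and Remark 1 and Theorem 3 give corrected versions.

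The ingredients are known. Treating the follower's weights as variables of the leader is the starting point of [2]. This device can create artificial local minimizers [1, 4], but only the harmless implication, from the original problem to the scalarized one, is used here. Freezing the active set of a complementarity system to get a smooth program is a standard idea in the theory of equilibrium constraints; see Luo, Pang and Ralph [8] and Scheel and Scholtes [9]. What this paper adds is the observation that, in tableau coordinates, this idea replaces the whole argument of [2]. Later work, such as [3, 5], uses value functions and generalized differentiation to derive conditions of a different form under different qualifications. We know of no proof of the tableau rule other than the one in [2].

## 2 Preliminaries

Let $X,Y,Z$ be real Banach spaces, $Z\neq\{0\}$, and let $U\subseteq X\times Y$. Let $P\subset Z$ be a closed convex pointed cone with nonempty interior. For each $x$, the set $S(x)\subseteq Y$ is convex and $F(x,\cdot):S(x)\to Z$ is $P$-convex. (An infinite value of $F$ is allowed in [2]. This adds no generality: delete from $S(x)$ the points where it is taken, or replace $F(x,\cdot)$ by $0$ if it is taken on all of $S(x)$.)

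For $y\in S(x)$ put $V=F(x,S(x))-F(x,y)$. The point $y$ is called:

- *efficient* if $V\cap(-P)=\{0\}$;
- *weakly efficient* if $V\cap(-\operatorname{int}P)=\emptyset$;
- *properly efficient* if $V\cap(-K)=\{0\}$ for some convex pointed cone $K$ with $P\setminus\{0\}\subseteq\operatorname{int}K$.

Let $\Lambda_{\mathrm w}$ consist of the nonzero $\lambda\in Z^*$ that are nonnegative on $P$, and $\Lambda_{\mathrm p}$ of those that are positive on $P\setminus\{0\}$. For $\lambda\in\Lambda_{\mathrm w}$ put

$$\mathcal E(x,\lambda)=\operatorname{argmin}\{\langle\lambda,F(x,y)\rangle\mid y\in S(x)\},$$

and put $\mathcal E(x,\lambda)=\emptyset$ for all other $\lambda$. The following scalarization result is classical (see e.g. [6]) and is needed only for Theorem 1.

**Proposition 1.** *For $\sigma\in\{\mathrm w,\mathrm p\}$, we have $\Psi_\sigma(x)=\bigcup_{\lambda\in\Lambda_\sigma}\mathcal E(x,\lambda)$.*

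*Proof.* Every $\lambda\in\Lambda_{\mathrm w}$ is positive on $\operatorname{int}P$, and for $\lambda\in\Lambda_{\mathrm p}$ one can take $K=\{0\}\cup\{\lambda>0\}$. This gives "$\supseteq$". Conversely, let $y\in\Psi_\sigma(x)$, with $K=P$ if $\sigma=\mathrm w$. The convex set $V+P$ misses the open convex cone $-\operatorname{int}K$. Hence some $\lambda\in Z^*$ is nonnegative on $V+P$ and positive on $\operatorname{int}K$. Then $\lambda\in\Lambda_\sigma$ and $y\in\mathcal E(x,\lambda)$. □

The *contingent cone* $T(\Gamma,w_0)$ consists of all limits $w=\lim t_n(w_n-w_0)$ with $t_n>0$, $w_n\in\Gamma$ and $w_n\to w_0$. For such sequences and any map $g$ that is Fréchet differentiable at $w_0$,

$$t_n\big(g(w_n)-g(w_0)\big)\to\nabla g(w_0)w. \tag{1}$$

The only result quoted in the proof of Theorem 2 is the following (see e.g. [7]).

**Lagrange's rule.** *Let $g$ and finitely many $g_i$ be real $C^1$ functions near a point $w_0$ of a finite dimensional space. Suppose that $w_0$ is a local minimizer of $g$ subject to $g_i=0$ for all $i$, and that the $\nabla g_i(w_0)$ are linearly independent. Then $\nabla g(w_0)+\sum_i\mu_i\nabla g_i(w_0)=0$ for some reals $\mu_i$.*

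## 3 Optimality Conditions

### 3.1 The Convex Lower Level

Put

$$\Gamma_\sigma=\{(x,\lambda,y)\mid \lambda\in\Lambda_\sigma,\ y\in\mathcal E(x,\lambda),\ (x,y)\in U\}.$$

Up to a repetition of the coordinate $x$, this is the graph of the map $\Phi_\sigma$ of [2]. The next statement therefore contains [2, Theorem 3].

**Theorem 1.** *Let $(x_0,y_0)$ be a local minimizer of $(\mathrm{BL}_\sigma)$, $\sigma\in\{\mathrm w,\mathrm p\}$, at which $f$ is Fréchet differentiable. Then $(x_0,\lambda_0,y_0)\in\Gamma_\sigma$ for some $\lambda_0$, and for every such $\lambda_0$,*

$$\nabla f(x_0,y_0)(h,v)\geqslant0\qquad\text{for all }(h,\nu,v)\in T(\Gamma_\sigma,(x_0,\lambda_0,y_0)).$$

*Proof.* By Proposition 1, the projection of $\Gamma_\sigma$ on $X\times Y$ is the feasible set. So $\lambda_0$ exists, and $f(x,y)\geqslant f(x_0,y_0)$ for all $(x,\lambda,y)\in\Gamma_\sigma$ near $(x_0,\lambda_0,y_0)$. Apply (1). □

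**Remark 1.** Theorem 4 of [2] asserts the same inequality whenever $(h,v)\in T(U,(x_0,y_0))$ and $(h,\nu,v)\in T(\operatorname{Gr}\mathcal E,(x_0,\lambda_0,y_0))$. This follows from Theorem 1 if $U$ is a neighborhood of $(x_0,y_0)$ and $\Lambda_\sigma$ is a neighborhood of $\lambda_0$ in $\Lambda_{\mathrm w}$, because $\Gamma_\sigma$ and $\operatorname{Gr}\mathcal E$ then agree locally. Both conditions hold for (BLL).

For general $U$ the assertion is false. Take $X=Y=Z=S(x)=\mathbb R$, $P=\mathbb R_+$, $F(x,y)=y^2$, $U=\{y\geqslant x^2\}$ and $f(x,y)=x$. The origin is the only feasible point. The direction $(h,\nu,v)=(-1,0,0)$ satisfies both tangency conditions, yet $\nabla f(0,0)(h,v)=-1$.

### 3.2 The Linear Multiobjective Lower Level

Consider (BLL), with $\Omega$ open in a finite dimensional space $X$ and $P=\mathbb R^r_+$. The maps $f:\Omega\times\mathbb R^p\to\mathbb R$, $A:\Omega\to\mathbb R^{m\times p}$, $b:\Omega\to\mathbb R^m$ and $C:\Omega\to\mathbb R^{r\times p}$ are of class $C^1$. Now

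$$S(x)=\{y\geqslant0\mid A(x)y=b(x)\},\qquad \mathcal E(x,\lambda)=\operatorname*{argmin}_{y\in S(x)}\lambda^TC(x)y.$$

Vector inequalities are componentwise, and subscripts select coordinates of vectors and columns of matrices. If $\lambda>0$, every point of $\mathcal E(x,\lambda)$ is efficient, since a point dominating it would have smaller weighted cost.

Let $B$ be a *basis* at $x_0$, that is, an index set with $A(x_0)_B$ invertible, and let $N$ be its complement. For $x$ near $x_0$ the simplex tableau consists of the $C^1$ maps

$$u(x)=A(x)_B^{-1}b(x),\qquad M(x)=A(x)_B^{-1}A(x)_N,\qquad R(x)=C(x)_N-C(x)_BM(x),$$

denoted by $U(B;x)$, $S(B;x)$, $R(B;x)$ in [2]. Let $d(x,\lambda)=\lambda^TR(x)$ be the row of reduced costs. The system $A(x)y=b(x)$ is equivalent to

$$y_B=u(x)-M(x)y_N, \tag{2}$$

and on its solutions

$$\lambda^TC(x)y=\lambda^TC(x)_Bu(x)+d(x,\lambda)y_N. \tag{3}$$

The next lemma is the usual simplex test.

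**Lemma 1.** *Let $\lambda>0$ and $y\in S(x)$ with $y_B>0$. Then $y\in\mathcal E(x,\lambda)$ if and only if $d(x,\lambda)\geqslant0$ and $d(x,\lambda)y_N=0$.*

*Proof.* Sufficiency follows from (3). For necessity, note that $y_B>0$, so every small change of $y_N$ that keeps $y_N\geqslant0$ gives a feasible point through (2). Increasing $y_i$, $i\in N$, shows that $d_i\geqslant0$. If $y_i>0$, decreasing it shows that $d_i\leqslant0$. □

The *basic solution* at $x_0$ is the point with $y_B=u(x_0)$ and $y_N=0$. We call $B$ *nondegenerate* if $u(x_0)>0$, and *optimal* for $(x_0,\lambda_0)$ if its basic solution lies in $\mathcal E(x_0,\lambda_0)$. Given $(x_0,\lambda_0,y_0)$, write

$$d^0=d(x_0,\lambda_0),\qquad I=\{i\in N\mid d^0_i=0\},\qquad W=\nabla_x\big[u(x)-M(x)y_{0N}\big]_{x=x_0}.$$

The rank condition (28) of [2] is

$$(\mathrm{RC})\qquad\text{the gradients }\nabla d_i(x_0,\lambda_0),\ i\in I,\text{ with respect to }(x,\lambda),\text{ are linearly independent.}$$

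**Theorem 2.** *Let $(x_0,y_0)$ be a local minimizer of* (BLL), *and suppose that $y_0$ lies in the relative interior $\operatorname{ri}\mathcal E(x_0,\lambda_0)$ for some $\lambda_0>0$. Let $B$ be a nondegenerate optimal basis for $(x_0,\lambda_0)$ satisfying* (RC). *Then*

$$d^0\geqslant0,\qquad y_{0,N\setminus I}=0,\qquad y_{0I}>0,\qquad y_{0B}=u(x_0)-M(x_0)y_{0N}>0. \tag{4}$$

*Moreover, there exist $\mu\in\mathbb R^I$, $\rho\in\mathbb R^B$, $\eta\in\mathbb R$ and $\pi\in\mathbb R^N_+$ with $\pi_I=0$ such that, all derivatives of $f$ being taken at $(x_0,y_0)$,*

$$\sum_{i\in I}\mu_iR(x_0)_i=0, \tag{5}$$

$$\nabla_xf+\sum_{i\in I}\mu_i\lambda_0^T\nabla R(x_0)_i+\rho^TW=0, \tag{6}$$

$$\nabla_{y_B}f=\rho^T,\qquad \nabla_{y_N}f-\rho^TM(x_0)+\eta\,d^0+\pi^T=0. \tag{7}$$

*Proof. Step 1: signs.* Lemma 1, applied to the basic solution, gives $d^0\geqslant0$. Hence, by (3),

$$\mathcal E(x_0,\lambda_0)=\{y\in S(x_0)\mid y_{N\setminus I}=0\}.$$

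Since $u(x_0)>0$, giving the variables in $I$ a small positive value yields a point $\bar y$ of this set with $\bar y_{B\cup I}>0$. As $y_0$ is relatively interior, $y_0+\varepsilon(y_0-\bar y)$ also lies in the set for some $\varepsilon>0$. Thus $(1+\varepsilon)y_0\geqslant\varepsilon\bar y$, and (4) follows.

*Step 2: a smooth problem.* For $z\in\mathbb R^I$ define $y(x,z)$ by

$$y_B=u(x)-M(x)_Iz,\qquad y_I=z,\qquad y_{N\setminus I}=0,$$

so that $y(x_0,y_{0I})=y_0$. The strict inequalities

$$\lambda>0,\qquad y(x,z)_{B\cup I}>0,\qquad d(x,\lambda)_{N\setminus I}>0$$

hold at $(x_0,\lambda_0,y_{0I})$, hence at all nearby $(x,\lambda,z)$. If such a point also satisfies $d(x,\lambda)_I=0$, then $y(x,z)\in\mathcal E(x,\lambda)$ by Lemma 1, so $(x,y(x,z))$ is feasible for (BLL). Therefore $(x_0,\lambda_0,y_{0I})$ is a local minimizer of

$$\min_{x,\lambda,z}\ f(x,y(x,z))\quad\text{subject to}\quad d_i(x,\lambda)=0\quad(i\in I).$$

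*Step 3: multipliers.* By (RC) and Lagrange's rule, there is $\mu\in\mathbb R^I$ such that

$$L(x,\lambda,z)=f(x,y(x,z))+\sum_{i\in I}\mu_i\lambda^TR(x)_i$$

is stationary at $(x_0,\lambda_0,y_{0I})$. Put $\rho^T=\nabla_{y_B}f$ and $c=\nabla_{y_N}f-\rho^TM(x_0)$. Then $\nabla_\lambda L=0$ is (5), $\nabla_xL=0$ is (6), and $\nabla_zL=0$ reads $c_I=0$. Since $d^0_I=0$ and $d^0_{N\setminus I}>0$, the row $\pi^T=-c-\eta\,d^0$ vanishes on $I$ and is nonnegative for $\eta$ sufficiently negative. This gives (7). □

Relations (4) are equivalent to (42)–(46) of [2]. Relations (5)–(7) are (47)–(49) of [2], with the row index missing from $\nabla_1U$ in (48) restored. The standing assumptions of [2] are

- (H1) $\operatorname{rank}A(x)=m$ for all $x\in\Omega$;
- (H2) for all $x\in\Omega$, every basis with $u(x)\geqslant0$ has $u(x)>0$.

They make every optimal basis nondegenerate, so Theorem 2 contains [2, Theorem 7] in full.

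The primal form of the rule [2, Theorem 6] follows, even with equality. It involves the linearization of (2) in a direction $(h,v)$:

$$v_B=Wh-M(x_0)v_N. \tag{8}$$

**Corollary 1.** *Under the hypotheses of Theorem 2, $\nabla f(x_0,y_0)(h,v)=0$ for every $(h,\nu,v)$ satisfying* (8) *and*

$$\nabla d_i(x_0,\lambda_0)(h,\nu)=0\ \ (i\in I),\qquad d^0v_N=0,\qquad v_{N\setminus I}\geqslant0.$$

*Proof.* The last two conditions force $v_{N\setminus I}=0$. By (8), $v$ is then the derivative of $y(\cdot,\cdot)$ at $(x_0,y_{0I})$ in the direction $(h,v_I)$. Hence $\nabla f(x_0,y_0)(h,v)=\nabla L(x_0,\lambda_0,y_{0I})(h,\nu,v_I)=0$. □

### 3.3 The Contingent Derivative of the Solution Map

The derivative of $\mathcal E$ was not needed above, but Lemma 1 gives it quickly. Its graph is $\mathcal T=T(\operatorname{Gr}\mathcal E,(x_0,\lambda_0,y_0))$. For an optimal basis $B$, let $\mathcal G_B$ be the set of $(h,\nu,v)$ satisfying (8) and

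- $\nabla d_i(x_0,\lambda_0)(h,\nu)\geqslant0$ for $i\in I$, with equality if $y_{0i}>0$;
- $v_{N\setminus I}=0$, and $v_i\geqslant0$ whenever $y_{0i}=0$.

This is the cone defined by (19)–(23) in [2].

**Theorem 3.** *Assume* (H1) *and* (H2), *and let $\lambda_0>0$ and $y_0\in\mathcal E(x_0,\lambda_0)$.*

**A.** *There is an optimal basis $B$ with $y_{0B}>0$, and $\mathcal T\subseteq\mathcal G_B$ for every such basis.*

**B.** *If $y_0\in\operatorname{ri}\mathcal E(x_0,\lambda_0)$, then for every optimal basis $B$, with $E=\{(x,\lambda)\mid d(x,\lambda)_I=0\}$,*

$$\mathcal T=\{(h,\nu,v)\mid (h,\nu)\in T(E,(x_0,\lambda_0)),\ v_{N\setminus I}=0,\ \text{(8) holds}\}. \tag{9}$$

*If in addition $B$ satisfies* (RC), *then $\mathcal T=\mathcal G_B$.*

*Proof.* **A.** Among the points of $S(x_0)$ supported in the support of $y_0$, take one with minimal support. The corresponding columns of $A(x_0)$ are independent, since otherwise moving along a linear dependence would shrink the support. By (H1) they extend to a basis $B$, and by (H2) the support is all of $B$. Thus $y_{0B}>0$. Lemma 1 gives $d^0\geqslant0$, so $B$ is optimal by (3).

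For any such $B$, Lemma 1 describes $\operatorname{Gr}\mathcal E$ near $(x_0,\lambda_0,y_0)$ by (2) and

$$y_i\geqslant0,\qquad d_i(x,\lambda)\geqslant0,\qquad d_i(x,\lambda)y_i=0\qquad(i\in N).$$

By continuity, these relations force $y_{N\setminus I}=0$, and $d_i(x,\lambda)=0$ for those $i\in I$ with $y_{0i}>0$. Applying (1) gives $\mathcal T\subseteq\mathcal G_B$.

**B.** Step 1 of the proof of Theorem 2 uses neither minimality nor (RC), so $y_{0,B\cup I}>0$. By the description just obtained, $\operatorname{Gr}\mathcal E$ coincides locally with $\{(x,\lambda,y(x,z))\mid (x,\lambda)\in E,\ z\in\mathbb R^I\}$, and (1) gives (9). Under (RC), the implicit function theorem gives $T(E,(x_0,\lambda_0))=\ker\nabla d_I(x_0,\lambda_0)$, and (9) becomes $\mathcal G_B$. □

**Remark 2.** Theorem 3 contains the inclusions (25) and (29) of [2, Theorem 5]. Formula (27) there omits (8) and so leaves $v_B$ free. This cannot be right, since every $(0,0,v)\in\mathcal T$ satisfies $A(x_0)v=0$. Formula (9) is the corrected version.

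Working with one basis also avoids [2, Lemma 1], according to which bases that are optimal near $(x_0,\lambda_0)$ are optimal at that point. That lemma fails for $A(x)=[1\ \ x]$, $b=1$, $C=0$ and $x_0=0$: the basis $\{2\}$ is optimal for $x>0$ and singular at $0$.

The closing example shows the role of $\mu$, and shows that (RC) cannot be dropped from Theorem 2.

**Example 1.** Let $k\in\{1,2\}$, $\Omega=\,]-\tfrac19,\tfrac19[$, $A=[1\ \ 1\ \ 1]$, $b=1$, $y_0=(\tfrac13,\tfrac13,\tfrac13)$ and

$$C(x)=\begin{bmatrix}0&1&-1\\0&-1&1+x^k\end{bmatrix},\qquad f(x,y)=x+\|y-y_0\|_2^2.$$

For $B=\{1\}$, the matrix $R(x)$ consists of the last two columns of $C(x)$ and has determinant $x^k$. If $x\neq0$, a feasible point $y>0$ is not efficient, because moving $y_N$ along $-R(x)^{-1}(1,1)^T$ decreases both objectives. Efficient points then have a zero coordinate, so $f\geqslant x+\frac19>0$ at them.

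For $x_0=0$ and $\lambda_0=(1,1)$ we have $d^0=0$, so $\mathcal E(0,\lambda_0)$ is the whole simplex. Hence $(0,y_0)$ is the global minimizer, with $y_0\in\operatorname{ri}\mathcal E(0,\lambda_0)$, $I=\{2,3\}$ and $\rho=0$.

1. If $k=1$, then (RC) holds. Equations (5) and (6) read $\mu_2=\mu_3$ and $1+\mu_3=0$, so $\mu_2=\mu_3=-1$.
2. If $k=2$, every hypothesis of Theorem 2 holds except (RC), and (6) would read $1=0$.
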